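# Worst-Case Limits of Few-Shot Personalisation with Reward Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-feature model describes each user by $d$ coefficients, which are fitted to $k$ comparisons labelled by that user. We ask how much accuracy can be guaranteed when $k$ is smaller than $d$. We assume that the features are known, that users answer deterministically and without ties, and that comparisons are drawn independently from a known distribution shared by all users. We show that the best accuracy on the worst population is $\frac12+\Theta(k/d^2)$ for every $1\le k\le d/(24\log_2 d)$. The classical shattering argument only gives a ceiling of $\frac12+O(k/d)$. Our ceiling comes from an explicit population and applies to every adaptation method, even one that knows the distribution of users. We also give a rule that attains it, up to a constant factor in the gain, for every user. It follows that guaranteeing accuracy $\frac12+4/d$ takes $\Omega(d/\log d)$ examples, although $O(d)$ examples guarantee 99%. Finally, for every fixed $\eta\in(0,1)$ and large $d$, we construct Bradley-Terry users with polynomially bounded rewards on whom the gain is at most $k/d^{2-\eta}$ for all $k\le d^{1-\eta}$.

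## 1 Introduction

When people disagree about the outputs of a language model, a single reward function cannot serve them all. Barreto et al. [1] address this with the *reward-feature model* (RFM), in which each user's reward is a linear combination of $d$ shared features. The features are trained on feedback from many raters. A new user then labels a few comparisons, from which their coefficients are estimated.

The theory in [1] mainly concerns how many raters are needed for training. That very few examples suffice for adaptation is an empirical finding. On synthetic users defined by 13 features, accuracy is above chance after one example and near 71% after ten. We ask how much of this could be turned into a guarantee if training were perfect.

Consider a population in which each feature concerns a separate topic, and users hold independent opinions on the $d$ topics. An example reveals one opinion and says nothing about the rest, so $k\ll d$ examples improve on chance by order $k/d$. This is the standard hard instance of learning theory. It is natural to expect it to be the worst one, since a user has only $d$ coefficients to hide.

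We show that the worst case is worse by a further factor of $d$. There are populations, described exactly by $d$ reward features, on which $k$ random examples improve on chance by only $O(k/d^2)$. This remains true until $k$ is of order $d/\log d$. No architecture, prior or amount of training data avoids it.

We also show that this rate is exact. For deterministic users without ties, and a known distribution of comparisons, an explicit rule gains $\Omega(k/d^2)$ whenever $k\le d/3$. To our knowledge, the worst-case learning curve of linear classifiers in this range was not previously known.

## 2 Background

A *comparison* consists of a context and two distinct responses $y,y'$. We write $x$ for the whole triple. Given reward features $\phi$ with values in $\mathbb R^d$, let $\psi(x)$ be the feature vector of $y$ minus that of $y'$. A user $h$ has coefficients $w_h\in\mathbb R^d$. As in the synthetic experiments of [1], the user picks the response with the larger reward:

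$$z_h(x):=\operatorname{sign}\langle w_h,\psi(x)\rangle\in\{-1,1\}.$$

**Populations.** A *population with $d$ features* consists of a finitely supported distribution $\mu$ over comparisons, features $\phi$, and a distribution over users. We require that there be no ties: $\langle w_h,\psi(x)\rangle\ne0$ on the support of $\mu$. Any family of vectors $\psi(x)$ can occur. It suffices to give each comparison its own context, and to give its two responses the features $\psi(x)$ and $0$.

**Adaptation.** A user $h$ is drawn and, independently, so are $x_0,\dots,x_k\sim\mu^{k+1}$. An *adaptation rule* sees $S_h:=(x_t,z_h(x_t))_{t=1}^k$ and guesses $z_h(x_0)$. The number $k$ is called $\hat n$ in [1]. We describe a possibly randomised rule by its expected guess $F(S_h,x_0)\in[-1,1]$. Its *edge* is

$$\Gamma(F):=\mathbb E\,[F(S_h,x_0)\,z_h(x_0)],$$

and its accuracy is $(1+\Gamma(F))/2$. We study

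$$\Gamma^*(d,k):=\inf_{\text{populations with } d\text{ features}}\ \sup_F\ \Gamma(F).$$

The rule is chosen after the population, so it may use the true features, $\mu$, and the distribution of users. Training on other, independently drawn raters only amounts to a random choice of $F$. An upper bound on $\Gamma^*$ therefore applies to RFMs of any width, to non-linear adapters, and to in-context methods.

**The classical bounds.** The population of independent topics is the shattering construction of [6]. It gives $\Gamma^*(d,k)\le k/d$. In the other direction, the one-inclusion predictor errs with probability at most $d/(k+1)$ on any class of VC dimension at most $d$ [5]. Hence

$$1-\frac{2d}{k+1}\ \le\ \Gamma^*(d,k)\ \le\ \frac kd. \tag{1}$$

The left-hand side is uninformative for $k<2d$.

## 3 Few-shot personalisation

**What can always be gained.** We start with the positive result. All proofs are in Appendix A.

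**Proposition 1.** *Let $1\le k\le d/3$. For any $d$ features and any finitely supported $\mu$, there is a rule, depending only on these and on $k$, whose edge is at least $k/(2d^2)$ for every deterministic user without ties.*

The rule first changes the representation. Using a theorem of Forster [4], it replaces the comparisons by unit vectors $v$ that satisfy $\mathbb E[vv^\top]=I/d$ and on which every user is still linear. Up to a positive factor that does not depend on the labels, its expected guess is

$$\sin\Big(\sum_{t=1}^k z_t\arcsin\langle v_t,v_0\rangle\Big).$$

This expression stays in $[-1,1]$ while allowing the small gains from the $k$ examples to add up.

**What cannot be gained.** Our main result is that this guarantee cannot be improved until $k$ is nearly $d$.

**Proposition 2.** *Let $1\le k\le d/48$. There is a population with $d$ features on which every rule has edge at most*

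$$\frac{48k}{d}\max\Big\{\frac6d,\ 2^{-d/(24k)}\Big\}. \tag{2}$$

*A single population serves for all $k\le d/(24\log_2d)$.*

The two propositions together give

$$\frac{k}{2d^2}\ \le\ \Gamma^*(d,k)\ \le\ \frac{288\,k}{d^2}\qquad\text{for }1\le k\le\frac d{24\log_2d}. \tag{3}$$

The learning curve therefore has a jump. With $k=\lfloor d^\beta\rfloor$ examples and fixed $\beta\in[0,1)$, the worst-case edge is $\Theta(d^{\beta-2})$, which is eventually below $1/d$. With $4d$ examples it is at least $1/2$, by (1).

Beyond the range in (3), the bound (2) still improves on (1). With $k=\alpha d$ for a small constant $\alpha$ and large $d$, it replaces the ceiling $\alpha$ by $2^{-1/(24\alpha)}$.

We can also read (2) as a bound on sample size. For $6/d<\gamma\le1/4$, guaranteeing an edge of $\gamma$ requires

$$k\ \ge\ \frac{d}{24\log_2(1/\gamma)}.$$

This is immediate if $k>d/48$, and otherwise (2) is at most $\max\{6/d,2^{-d/(24k)}\}$. Shattering only gives $k\ge\gamma d$. Thus accuracy $\frac12+4/d$ costs almost as many examples as accuracy 99%.

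The same obstruction applies to the logarithmic loss used in [1]. Let $t$ be the posterior mean of $z_h(x_0)$, so that the best edge is $\mathbb E|t|$. By concavity, the entropy of a sign with mean $t$ is at least $(1-|t|)\ln2$. In the range (3), every adapted model therefore has loss at least $(1-288k/d^2)\ln2$ on our population, whereas always predicting $1/2$ has loss $\ln 2$.

**Bradley-Terry users.** The rewards in Proposition 2 span an exponentially wide range. The next result shows that a polynomial range is enough, at an arbitrarily small cost in the exponents. It also covers Bradley-Terry labels, which independently equal $1$ with probability $1/(1+e^{-\langle w_h,\psi(x)\rangle})$.

**Proposition 3.** *For every $\eta\in(0,1)$ there are $C$ and $d_0$ such that the following holds for all $d\ge d_0$. There is a population with $d$ features satisfying*

$$\|\phi\|_2\le1,\qquad\|w_h\|_2\le d^C,\qquad|\langle w_h,\psi(x)\rangle|\ge d,$$

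*on which every rule has edge at most $k/d^{2-\eta}$ for all $1\le k\le d^{1-\eta}$. This holds for both deterministic and Bradley-Terry labels.*

Noise is not the source of the difficulty, since a model that knows $w_h$ errs with probability at most $e^{-d}$. Some polynomial range is also necessary. Suppose that $|\langle w_h,\psi\rangle|\ge\gamma\|w_h\|\|\psi\|$ throughout, and put $v=\psi/\|\psi\|$. Then the one-example rule $z_1\langle v_1,v_0\rangle$ has edge $\|\mathbb E_x[z_hv]\|^2\ge\gamma^2$ for each user.

## 4 Populations that resist adaptation

We now describe the population behind Proposition 2. Fix an integer $L\ge2$ and let $Q:=2^L$.

**Comparisons and users.** A comparison is a pair $(j,\xi)$, where the *position* $j$ and the *frequency* $\xi$ are independent and uniform on $\{0,\dots,Q-1\}$. A user has an increasing integer *path* $0\le p(0)<\dots<p(Q-1)<3Q$ and *phases* $\theta_0,\dots,\theta_{Q-1}$. Their preference is

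$$z_h(j,\xi)=\operatorname{sign}\cos\Big(\theta_j+\frac{2\pi\,\xi\,p(j)}Q\Big). \tag{4}$$

The phases are independent of each other and of the path. Each is uniform on the $Q$ angles $2\pi(m+\frac12)/Q$, $0\le m<Q$. Because $4$ divides $Q$, the cosine in (4) has magnitude at least $\sin(\pi/Q)\ge2/Q$. Every comparison splits the users evenly, so a non-adaptive model has accuracy $1/2$.

**Reward features.** A direct representation of (4) would use features for every pair $(j,p(j))$, which is of order $Q^2$. Because the path is increasing, $6Q$ features suffice. Let $T:=2Q$, and for $0\le l<3Q$ define the pair of features

$$\psi_l(j,\xi):=T^{2jl}\big(\cos(2\pi\xi l/Q),\ -\sin(2\pi\xi l/Q)\big). \tag{5}$$

Lemma 3 in the appendix shows that a user can scale their coefficients so that, at every position $j$, the pair $l=p(j)$ outweighs all the others.

**Hiding the path.** We first give the intuition. An example is of direct use only if it has the same position as the test comparison, which happens with probability $1/Q$. Even then, if $p(j)$ is uniform modulo $Q$, the two labels are uncorrelated unless the frequencies also agree. This costs a second factor of $1/Q$.

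The difficulty is that the examples themselves reveal the path. About $k^2/Q$ pairs of them share a position, and each pair leaks information about $p$ there. If the path were just a random shift, it would be exposed soon after $k$ passed $\sqrt Q$. To keep it hidden for nearly $Q$ examples, we add randomness at every scale.

Let $2^{\nu(j)}$ be the largest power of two dividing $j$, and let $W_j:=\lceil2^{\nu(j)}/L\rceil$. Draw $p(0)$ uniformly from $\{0,\dots,Q-1\}$ and set

$$p(j):=p(j-1)+1+X_j+X_j',\qquad 1\le j<Q, \tag{6}$$

where $X_j$ and $X'_j$ are uniform on $\{0,\dots,W_j-1\}$ and all draws are independent. Since $\sum_{j=1}^{Q-1}2^{\nu(j)}=LQ/2$, we always have $p(Q-1)\le2(Q-1)+Q<3Q$.

Each of the $L$ scales thus receives a $1/L$ share of the spare coordinates. The proof shows that this hides the path from $Q/(2L)$ examples.

**Connection with training.** The bounds of [1] control how far a trained model is from the best model in its class. Proposition 2 concerns the best model itself. On our population it stays near chance throughout the range (3), so no improvement in training can yield a better few-shot guarantee.

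**Limitations.** These are worst-case results, and we do not claim that human populations resemble (4). With our constants, (2) improves on (1) only when $d$ is at least several hundred. The examples are drawn at random, so actively chosen questions are not covered. Proposition 1 assumes that $\mu$ is known and makes no claim about computation. Finally, we do not determine the order of $\Gamma^*$ when $d/\log d\ll k\ll d$.

## 5 Related work

Linear personalised reward models were proposed in [1] and, concurrently, by Shenfeld et al. [2] and Bose et al. [3]. Later theory studies the diversity of users needed to learn a shared representation [18] and the repeated comparisons needed to rank under heterogeneity [19]. Sun et al. [20] show that a particular in-context model fails to adapt to unseen rewards from binary labels. Our obstruction holds for every method and persists when the representation is given.

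Mathematically, our problem is the weak learning of halfspaces under a known distribution. The closest work is that of Goldman, Kearns and Schapire [7], who study how many examples are needed to beat chance. For randomised predictors on halfspaces, the best earlier ceiling we know at polynomial sample sizes is $k/d$. The lower bound of Long [8] concerns small error under the uniform distribution. The $4\times4$ Hadamard matrix has sign-rank three [10], and its tensor powers beat $k/d$ for very small $k$. Their users, however, are parities that can be learned from $O(\log d)$ examples.

The scale $d^2$ appears in Forster's sign-rank bound [4] and in Sherstov's bound of $2(d+1)^2$ on the statistical-query dimension of halfspaces [9]. Both concern pairwise correlations, and the case $k=1$ of Proposition 1 is essentially Forster's argument. His transformation has since been used to learn halfspaces [11]. Blanc et al. [12] also turn a sum of weak correlations into a bounded prediction, using a random threshold. Proposition 2 requires something different, namely control of correlations of every order up to $d/\log d$.

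Our constructions borrow three ideas. Paths with randomness at every scale come from Benjamini, Pemantle and Peres [13] and Häggström and Mossel [14]. The geometric series in Lemma 1 is analogous to the second-moment calculation for directed polymers [15]. Selecting one term of a sum with concave exponents is a standard device, found in Viro's patchworking [16] and Strassen's degenerations [17].

## 6 Conclusion

We have determined, up to a constant factor, the worst-case value of the first $d/(24\log_2d)$ random examples provided by a deterministic user of a reward-feature model. Each is worth $\Theta(1/d^2)$ in accuracy, even when the features and the population are known. A linear representation ensures that $O(d)$ examples are enough, but a small fraction of those examples need not deliver a comparable fraction of the benefit. Stronger few-shot guarantees must rest on something further, such as a margin, structure in the population, or control over the questions asked.

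## A Proofs and auxiliary results

### A.1 Proof of Proposition 1

We use the following theorem of Forster [4]. Let $u_1,\dots,u_N\in\mathbb R^d$, with $N\ge d$, be such that any $d$ of them are linearly independent. Then there is an invertible matrix $A$ for which the vectors $v_i=Au_i/\|Au_i\|$ satisfy $\frac1N\sum_iv_iv_i^\top=I/d$.

**Changing the representation.** We may assume that $\mu$ has rational probabilities. Indeed, the rules on a fixed finite support form a compact set, and each user's edge is jointly continuous in the rule and in $\mu$. The general case therefore follows by taking a limit.

Form a list of $N\ge d$ vectors containing $N\mu(x)$ copies of each $\psi(x)$. Users without ties produce finitely many sign patterns, and we fix one coefficient vector for each pattern. Perturb the list into general position without changing the signs given by any of these vectors, and apply Forster's theorem.

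The rule replaces each of $x_0,\dots,x_k$, independently, by a uniformly chosen transformed copy. This gives i.i.d. unit vectors $v_0,\dots,v_k$ with $\mathbb E[vv^\top]=I/d$. For any fixed user, the label of $v$ is $z(v)=\operatorname{sign}\langle w,v\rangle$ for some unit vector $w$. Let $c:=\mathbb E[z(v)v]$. Then

$$\|c\|\ge\langle w,c\rangle=\mathbb E|\langle w,v\rangle|\ge\mathbb E\langle w,v\rangle^2=\frac1d. \tag{7}$$

**The rule.** Define $\rho(v_0):=\mathbb E_v\sqrt{1-\langle v,v_0\rangle^2}$, which does not depend on the user. Since $\sqrt{1-t^2}\ge1-t^2$ on $[-1,1]$, we have $\rho(v_0)\ge\rho_0:=1-1/d$. Therefore

$$F:=\Big(\frac{\rho_0}{\rho(v_0)}\Big)^{k-1}\sin\Big(\sum_{t=1}^kz(v_t)\arcsin\langle v_t,v_0\rangle\Big)$$

lies in $[-1,1]$.

**Its edge.** Fix $v_0$, and write $\rho=\rho(v_0)$ and $b=\langle c,v_0\rangle$. Then

$$\mathbb E_v\exp\big(\mathrm i\,z(v)\arcsin\langle v,v_0\rangle\big)=\rho+\mathrm ib.$$

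In particular $|\rho+\mathrm ib|\le1$, and the sine in $F$ has conditional mean $\operatorname{Im}(\rho+\mathrm ib)^k$.

The function $f(t)=\operatorname{Im}(\rho+\mathrm itb)^k$ satisfies $f(0)=0$, $f'(0)=k\rho^{k-1}b$, and $|f''|\le k(k-1)b^2$ on $[0,1]$. Taylor's theorem gives

$$\big|\mathbb E[F\mid v_0]-k\rho_0^{k-1}\langle c,v_0\rangle\big|\le\tfrac12k(k-1)\langle c,v_0\rangle^2.$$

Now $\mathbb E[z(v_0)\langle c,v_0\rangle]=\|c\|^2$ and $\mathbb E\langle c,v_0\rangle^2=\|c\|^2/d$. Hence the edge is at least

$$k\|c\|^2\Big(\rho_0^{k-1}-\frac{k-1}{2d}\Big)\ge k\|c\|^2\Big(1-\frac{3(k-1)}{2d}\Big)\ge\frac k{2d^2},$$

where the last step uses (7) and $k\le d/3$. ∎

### A.2 From correlations to accuracy

Define the secant numbers $a_s$ by $\sec\lambda=\sum_{s\ge0}a_s\lambda^s/s!$. They vanish for odd $s$ and are positive integers for even $s$.

Consider a population whose comparisons are pairs $(j,\xi)$, with $j$ uniform on $Q$ ordered positions and $\xi$ independent of $j$. For $U\ge1$, call it *$U$-hidden* if there are numbers $u(j,j')\ge0$, indexed by $j<j'$, with the following two properties.

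1. For every $j$, both $\sum_{j'>j}u(j,j')$ and $\sum_{j'<j}u(j',j)$ are at most $U$.
2. Take any non-empty list of comparisons with $s_1,\dots,s_r\ge1$ entries at positions $j_1<\dots<j_r$, and draw the $\xi$ of each entry independently. Then

$$\mathbb E_\xi\Big|\mathbb E_h\prod_{x\in\text{list}}z_h(x)\Big|\le\frac1Q\prod_{i=1}^ra_{s_i}\prod_{i=2}^ru(j_{i-1},j_i). \tag{8}$$

By *$M$ copies* of a population we mean the following. A user is a tuple of $M$ independent users, a comparison belongs to a uniformly chosen copy, and different copies use disjoint blocks of features.

**Lemma 1.** *On $M$ copies of a $U$-hidden population, every rule with $k\le MQ/(2\sqrt U)$ examples has edge at most $2k/(MQ^2)$.*

*Proof.* Fix $x_0,\dots,x_k$. Let $I\subseteq\{1,\dots,k\}$ index the examples in the same copy as $x_0$. The labels in other copies are independent of the labels in this one, so we may average the rule over them.

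What remains is a function of $(z_t)_{t\in I}$ with values in $[-1,1]$. Every coefficient of its multilinear expansion has magnitude at most one. Therefore

$$\Gamma(F)\le\mathbb E_{x_0,\dots,x_k}\sum_{J\subseteq I}\Big|\mathbb E_h\Big[z_h(x_0)\prod_{t\in J}z_h(x_t)\Big]\Big|. \tag{9}$$

Let $\lambda:=k/(MQ)$, and condition on the copy and the position $j_*$ of $x_0$. Given counts $(s_j)$ with total $s$, the expected number of sets $J$ with exactly $s_j$ examples at each position $j$ of this copy is

$$\binom ks\frac{s!}{\prod_js_j!}(MQ)^{-s}\le\prod_j\frac{\lambda^{s_j}}{s_j!}.$$

Apply (8) to each term of (9), and sum over the counts while keeping the set of occupied positions fixed. The position $j_*$ also contains $x_0$, so it contributes

$$\sum_{s\ge0}a_{s+1}\frac{\lambda^s}{s!}=\sec\lambda\tan\lambda.$$

Every other occupied position contributes $\sum_{s\ge1}a_s\lambda^s/s!=\sec\lambda-1$.

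The occupied positions form one chain to the right of $j_*$ and one to the left. By property 1, the products of $u$ along all chains with $r$ further positions on a given side sum to at most $U^r$. Thus

$$\Gamma(F)\le\frac{\sec\lambda\tan\lambda}Q\Big(\sum_{r\ge0}\big((\sec\lambda-1)U\big)^r\Big)^2.$$

We have $\lambda\le1/(2\sqrt U)\le1/2$. In this range $\sec\lambda\tan\lambda\le1.25\lambda$ and $\sec\lambda-1\le0.6\lambda^2$, so $(\sec\lambda-1)U\le0.15$. The right-hand side is at most $1.25\lambda/(0.85^2Q)\le2\lambda/Q$. ∎

The secant numbers arise from the square wave $\operatorname{sq}(t):=\operatorname{sign}\cos t$. Its Fourier coefficients $c_n$ vanish for even $n$ and satisfy $|c_n|=2/(\pi|n|)$ for odd $n$.

**Lemma 2.** *For every $s\ge1$, $\ \sum_{n_1+\dots+n_s=0}|c_{n_1}\cdots c_{n_s}|=a_s$.*

*Proof.* The numbers $|c_n|$ are the Fourier coefficients of $f(t)=\frac2\pi\ln|\cot(t/2)|$, which belongs to $L^s$ of the circle. Its Abel means $f_\rho(t)=\sum_n|c_n|\rho^{|n|}e^{\mathrm int}$ converge to $f$ in $L^s$ as $\rho\uparrow1$.

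The average of $f_\rho^s$ is the sum in the statement with extra weights $\rho^{|n_1|+\dots+|n_s|}$. By monotone convergence, the unweighted sum equals the average of $f^s$. For $|\lambda|<\pi/2$, Euler's beta integral gives

$$\frac1{2\pi}\int_0^{2\pi}e^{\lambda f(t)}\,dt=\frac2\pi\int_0^{\pi/2}(\cot y)^{2\lambda/\pi}\,dy=\sec\lambda.$$

The $s$-th moment of $f$ is therefore $a_s$. ∎

### A.3 Proof of Proposition 2

**Lemma 3.** *Every user (4) is linear, without ties, in the $6Q$ features (5).*

*Proof.* Define $\beta_0=0$ and $\beta_{i+1}=\beta_i+(2i+1)(p(i+1)-p(i))$. For each $0\le i<Q$, give the pair of features $l=p(i)$ the coefficients $T^{-\beta_i}(\cos\theta_i,\sin\theta_i)$. Set all other coefficients to zero. Then

$$\langle w_h,\psi(j,\xi)\rangle=\sum_iT^{e(i)}\cos\Big(\theta_i+\frac{2\pi\xi p(i)}Q\Big),\qquad e(i):=2jp(i)-\beta_i.$$

We have

$$e(i+1)-e(i)=(2j-2i-1)\big(p(i+1)-p(i)\big).$$

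This is at least $1$ for $i<j$ and at most $-1$ for $i\ge j$. Hence $e(i)\le e(j)-|i-j|$.

After division by $T^{e(j)}$, the terms with $i\ne j$ total at most $2/(T-1)<2/Q$ in magnitude. The term $i=j$ has magnitude at least $2/Q$, so it determines the sign. ∎

**Lemma 4.** *The population defined by (4) and (6) is $L^2$-hidden.*

*Proof.* Let $u(j,j'):=L\,2^{-\lfloor\log_2(j'-j)\rfloor}$. Property 1 holds because $\sum_{g=1}^{Q-1}2^{-\lfloor\log_2g\rfloor}=L$.

For property 2, note that the label (4) is constant as $\theta_j$ ranges over an open arc between consecutive multiples of $2\pi/Q$. We may therefore take the phases to be uniform on the whole circle without changing the joint law of the labels.

*Averaging over the phases.* Fix a list as in (8). Replace each square wave by its Abel mean $\sum_nc_n\rho^{|n|}e^{\mathrm int}$, and expand the product, with one odd integer $n_x$ for each entry $x$. Averaging over the phases removes every term except those in which the $n_x$ sum to zero at each position. Call such a vector $n$ *balanced*.

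The Abel means are bounded by one and converge to $\operatorname{sq}$ almost everywhere. Taking absolute values and letting $\rho\uparrow1$ gives

$$\Big|\mathbb E_h\prod_xz_h(x)\Big|\le\sum_{n\text{ balanced}}\Big(\prod_x|c_{n_x}|\Big)\,|\Psi(\omega_1,\dots,\omega_r)|, \tag{10}$$

where

$$\omega_i:=\sum_{x\text{ at }j_i}n_x\xi_x \bmod Q,\qquad\Psi(\omega):=\mathbb E_p\exp\Big(\frac{2\pi\mathrm i}Q\sum_{i=1}^r\omega_i\,p(j_i)\Big).$$

*Averaging over the frequencies.* Odd integers are invertible modulo $Q=2^L$. For each fixed $n$, the $\omega_i$ are therefore independent and uniform modulo $Q$. So are the sums $\zeta_i:=\omega_i+\dots+\omega_r$. Summation by parts gives

$$\sum_i\omega_ip(j_i)=\zeta_1p(j_1)+\sum_{i\ge2}\zeta_i\big(p(j_i)-p(j_{i-1})\big).$$

The path has independent increments, so $\Psi$ is a product of $r$ factors, the $i$-th of which depends only on $\zeta_i$.

Since $p(j_1)$ is uniform modulo $Q$, the first factor is the indicator that $\zeta_1\equiv0$. Its mean is $1/Q$.

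For $i\ge2$, the interval $(j_{i-1},j_i]$ contains a multiple $m$ of $2^{\lfloor\log_2(j_i-j_{i-1})\rfloor}$. The increment over this interval includes the independent summands $X_m$ and $X'_m$. The $i$-th factor thus has modulus at most $|\mathbb E\,e^{2\pi\mathrm i\zeta_iX_m/Q}|^2$. Since $W_m\le Q$, the mean of this bound over $\zeta_i$ is

$$\mathbb P(X_m\equiv X'_m\bmod Q)=\frac1{W_m}\le u(j_{i-1},j_i).$$

Consequently $\mathbb E_\xi|\Psi|\le Q^{-1}\prod_{i\ge2}u(j_{i-1},j_i)$ for every balanced $n$. By Lemma 2, the coefficients in (10) sum to $\prod_ia_{s_i}$. This proves (8). ∎

**Choosing the parameters.** Given $1\le k\le d/48$, set

$$L:=\Big\lfloor\min\Big\{\log_2\frac d6,\ \frac d{24k}\Big\}\Big\rfloor\ge2,\qquad Q:=2^L,\qquad M:=\Big\lfloor\frac d{6Q}\Big\rfloor\ge1.$$

Take $M$ copies of the population. By Lemma 3 they use $6MQ\le d$ features, and we pad with zeros. Since $MQ\ge d/12$, we have $k\le d/(24L)\le MQ/(2L)$. Lemmas 1 and 4 bound the edge of every rule by

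$$\frac{2k}{MQ^2}\le\frac{24k}{dQ}\le\frac{48k}d\max\Big\{\frac6d,\ 2^{-d/(24k)}\Big\}.$$

If $k\le d/(24\log_2d)$, then $L=\lfloor\log_2(d/6)\rfloor$, which does not depend on $k$. ∎

### A.4 Proof of Proposition 3

We replace the path by a tree of constant depth whose branches are codewords. The distance between codewords allows one term to dominate with only polynomially large weights.

**Parameters.** Let $L:=\lceil5/\eta\rceil$ and $g:=2^L$. Let $b$ be the largest integer with $2^{L(L+1)b}\le d$, and assume that $d$ is large enough for $b\ge1$. Choose $\delta\in(0,1/2)$, depending only on $L$, so that $H_2(\delta)+\delta L\le1$, where $H_2$ is the binary entropy.

A Hamming ball of radius $\delta b$ in $\{0,\dots,g-1\}^b$ then has at most $2^b$ points. Greedy selection gives a set $\mathcal A$ of exactly $q:=2^{(L-1)b}$ words with $\|j-j'\|_2^2\ge\delta b$ for all distinct $j,j'\in\mathcal A$. Fix a bijection $i\mapsto\bar i$ from $\mathcal A$ to $V:=\mathbb F_2^{(L-1)b}$.

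**The population.** A comparison is a uniform pair $(j,\xi)\in\mathcal A^L\times V^L$. There are $Q:=q^L$ positions, which we order lexicographically. A user has a uniform sign $\epsilon_j$ for each $j\in\mathcal A^L$, and a uniform codeword $i_\tau\in\mathcal A$ for each string $\tau$ over $\mathcal A$ of length less than $L$. All of these are independent. The preference is

$$z_h(j,\xi):=\epsilon_j\prod_{t=1}^L(-1)^{\xi_t\cdot\bar i_{(j_1,\dots,j_{t-1})}}.$$

**The population is $Lq$-hidden.** Let $\ell(j,j')$ be the length of the longest common prefix of $j$ and $j'$, and put $u(j,j'):=q^{-(L-1-\ell(j,j'))}$. At most $q^{L-\ell}$ positions share a prefix of length $\ell$ with $j$. Summing over $0\le\ell<L$ shows that property 1 holds with $U=Lq$.

Now take a list as in (8). Averaging over the signs gives zero unless every $s_i$ is even, in which case $\prod_ia_{s_i}\ge1$. In that case, averaging over the codewords gives the indicator of the following event. For each $1\le t\le L$ and each prefix $\tau$ of length $t-1$ of an occupied position, the $\xi_t$ of the entries whose positions begin with $\tau$ sum to zero.

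These conditions involve disjoint non-empty sets of independent uniform variables, so each contributes a factor of $1/q$. The first occupied position has $L$ such prefixes. By the lexicographic order, each later occupied position $j'$ with predecessor $j$ adds $L-1-\ell(j,j')$ new ones. The probability of the event is thus $Q^{-1}$ times the product of $u$ over consecutive occupied positions, which proves (8).

**Reward features.** Let $\Lambda:=\{0,\dots,2g-1\}^b$. By induction on $t$, we represent the analogous population of depth $t$ in dimension $|\Lambda|^t$, with

$$z_h(x)\langle w_h,\psi(x)\rangle\ge1,\qquad\max_h\|w_h\|\cdot\max_x\|\psi(x)\|\le B_t.$$

At depth zero, take $\psi=1$, $w_h=\epsilon$ and $B_0=1$.

At depth $t$, a comparison is a triple $(j,\xi,x)$ with $j\in\mathcal A$, $\xi\in V$ and $x$ of depth $t-1$. A user is a codeword $i$ together with users $(h_{j'})_{j'\in\mathcal A}$ of depth $t-1$. The label is $(-1)^{\xi\cdot\bar i}z_{h_j}(x)$.

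Define $T>1$ by $T^{\delta b}=2qB_{t-1}$. We use one block of coordinates for each $l\in\Lambda$. The non-zero blocks of the features and of the coefficients are

$$\psi'_l:=T^{2\langle j,l\rangle}(-1)^{\xi\cdot\overline{l-j}}\,\psi(x)\quad\text{for }l-j\in\mathcal A,$$

$$w'_{i+j'}:=2\,T^{-\|j'\|^2}w_{h_{j'}}\quad\text{for }j'\in\mathcal A.$$

Completing the square gives

$$\langle w',\psi'\rangle=2\,T^{2\langle i,j\rangle+\|j\|^2}\sum_{j'\in\mathcal A}T^{-\|j-j'\|^2}\chi_{j'}\langle w_{h_{j'}},\psi(x)\rangle,$$

where $\chi_{j'}\in\{-1,0,1\}$ and $\chi_j=(-1)^{\xi\cdot\bar i}$.

The term $j'=j$ has the required sign and magnitude at least one. The other terms total at most $qB_{t-1}T^{-\delta b}=1/2$ in magnitude, and the prefactor is at least two. The margin of one is therefore preserved.

Each vector has at most $q$ non-zero blocks, and $\langle j,l\rangle\le2g^2b$. We may thus take

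$$B_t:=2qB_{t-1}T^{4g^2b}=(2qB_{t-1})^{1+4g^2/\delta}.$$

Since $2q\le d$, and $L$, $g$ and $\delta$ depend only on $\eta$, we obtain $B_L\le d^{C-1}$ for some $C=C(\eta)$. The final dimension is $|\Lambda|^L=2^{L(L+1)b}\le d$, and we pad with zeros. Rescale the features to have maximum norm one, rescale the coefficients inversely, and then multiply the coefficients by $d$. This gives the three inequalities in the statement.

**The edge.** With constants depending only on $\eta$, the choice of $b$ gives $Q=\Omega(d^{1-2/L})$ and $q\le d^{1/L}$. Hence

$$\frac Q{2\sqrt{Lq}}=\Omega\big(d^{1-5/(2L)}\big)=\Omega\big(d^{1-\eta/2}\big),$$

which exceeds $d^{1-\eta}$ for large $d$. Lemma 1 with $M=1$ bounds the edge under deterministic labels by $2k/Q^2=O(k\,d^{-2+4\eta/5})$.

Bradley-Terry labels can be coupled with the deterministic ones so that each differs with probability at most $e^{-d}$. This changes the edge by at most $2(k+1)e^{-d}$. For large $d$, the total is at most $k/d^{2-\eta}$. ∎
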